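# Nonparametric network linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network linear discriminant analysis (NLDA) classifies a node from its predictors and its links. Its misclassification rate is known to be exponentially small when the class labels determine the link probabilities. That assumption is removed here: the link probabilities may be an unknown function of latent node types, subject to boundedness and compactness conditions. The exact exponent of the Bayes misclassification rate is derived. A polynomial-time rule attains it in sparse networks whose degrees may diverge arbitrarily slowly. Attaining it in all such models is possible if and only if the number of labelled nodes is of larger order than the degree. Conditionally on the training sample, the rule has the optimal exponent in dense networks as well. For classification from links alone in a sparse network, the minimax exponent is obtained for every diverging number of labels.

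*Keywords:* Classification; Chernoff information; Graphon; Misclassification rate; Network data

## 1. Introduction

Linear discriminant analysis (LDA) assigns an individual to a class on the basis of its own predictors. When individuals form a network, their links are informative too. Cai et al. (2018) combined the two sources in a rule called NLDA. Their main results, Theorems 1(b) and 2(a), bound its misclassification rate by a quantity that is exponentially small in the expected degree. These results assume that all parameters and all other labels are known, and that a link probability depends only on the classes of the two endpoints.

For stochastic blockmodels, much sharper results are available. Abbe and Sandon (2015) showed that the Chernoff–Hellinger divergence governs the recovery of blocks and of unions of blocks. Optimal exponents were obtained by Zhang and Zhou (2016) and Gao et al. (2017), and recently for variational EM by Liu et al. (2026). Zhou and Li (2020) and Zhou (2026) match the oracle error up to a constant factor. Extensions cover nodal covariates (Abbe et al., 2022; Asadi et al., 2026), degree correction (Gao et al., 2018; Jiang and Ke, 2023) and finitely valued auxiliary variables (Esmaeili and Nosratinia, 2023). All of them prescribe the form of the link probabilities. For latent position graphs with an unknown kernel, Tang et al. (2013) proved consistency of vertex classification. To our knowledge, no rule has been shown to attain the optimal error exponent in such a nonparametric setting.

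This paper gives such a rule. Each class may contain a continuum of node types, and no smoothness, rank or homophily condition is imposed on the kernel. We determine the exponent of an oracle that knows the model and all training types, and we attain it without this knowledge. The rule fits a blockmodel only as an approximation, so some fitted connection patterns are spurious. We show that their proportion vanishes at a rate whose order does not depend on the kernel. An order statistic of the likelihoods then removes their influence, even on events of exponentially small probability.

Section 2 presents the model, the rule and the main theorem. Section 3 treats sparse networks and the number of labels needed. Examples appear in Section 4 and closing comments in Section 5. The Appendix contains the proofs.

## 2. Nonparametric NLDA

### 2.1. Model and notations

Nodes $1,\dots,n$ form the training network, and node $0$ is to be classified. The latent types $\xi_0,\dots,\xi_n$ are independent copies of a variable $\xi$ in a measurable space $\mathcal Z$. This space is divided into nonempty measurable sets $\mathcal Z_0,\mathcal Z_1$, and $Y_i=k$ when $\xi_i\in\mathcal Z_k$. Write $\pi_k=P(Y_i=k)$. Given the types, all predictors and links are independent, with
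$$X_i\sim N(\mu_{Y_i},\Sigma),\qquad a_{ij}\sim\mathrm{Bernoulli}\{\omega(\xi_i,\xi_j)\}\quad(i\ne j).\tag{1}$$
Here $a_{ii}=0$, the kernel $\omega$ is measurable, and the dimension $p$ of $X_i$ is fixed. Put $\Delta^2=(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)$.

We observe all links and predictors. Labels are observed only on an independent, uniformly random set of $N$ training nodes, where $N\to\infty$. The model is unknown and may change with $n$.

For a density scale $\rho\in(0,1]$, let $d=n\rho$ and define the pseudometric
$$D(z,z')=\rho^{-1}E\{|\omega(z,\xi)-\omega(z',\xi)|+|\omega(\xi,z)-\omega(\xi,z')|\}.$$
We impose two conditions.

**(C1)** We have $d\to\infty$. For constants $c_1,c_2>0$, $\;c_1\rho\le\omega\le\min(c_2\rho,1-c_1)$ and $\Delta^2\le c_2d$.

**(C2)** For each $\kappa>0$ there is $m(\kappa)>0$, independent of $n$, such that $P\{\xi\in\mathcal Z_k,\ D(z,\xi)\le\kappa\}\ge m(\kappa)$ for all $k$ and $z\in\mathcal Z_k$.

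**Remark 1.** The model of Cai et al. (2018) has $\mathcal Z=\{0,1\}$ and $N=n$. Their Theorem 1 takes $\rho=1$, and their Theorem 2(a) takes $\rho=n^{-\gamma}$ with $0<\gamma<1$.

More generally, suppose that $\omega/\rho$ and the law of $\xi$ are fixed. Then (C2) holds whenever $(\mathcal Z,D)$ is totally bounded, after we discard the null set of types having a null neighbourhood in their class. Indeed, each $\kappa$-ball contains one of finitely many $\kappa/2$-balls of positive probability. In particular, every positive continuous kernel on a compact metric space is covered.

Let $A$ be the $n\times n$ training adjacency matrix. Let $\mathcal T$ consist of $A$, the labelled set, and the training types and predictors. For a rule $G$, write
$$R(G)=P(G\ne Y_0),\qquad R(G\mid\mathcal T)=P(G\ne Y_0\mid\mathcal T).$$
Let $R^*$ be the misclassification rate of the Bayes rule that knows the model and $\mathcal T$. In the model of Cai et al. (2018), this Bayes rule is NLDA.

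### 2.2. The discriminant rule and its misclassification rate

For a matrix $B$, let $B(S,S')$ be the sum of its entries over $S\times S'$, and let $\|B\|_\square=\max_{S,S'}|B(S,S')|$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that returns $S,S'$ with $|B(S,S')|\ge\alpha\|B\|_\square$, where $\alpha>0$ is an absolute constant. For a partition $\mathcal P$ of the training nodes, $B_{\mathcal P}$ denotes $B$ averaged over each product of two parts.

Choose tuning sequences satisfying
$$\tau\to0,\qquad \tau^2\log d\to\infty,\qquad\eta\to0,\qquad\eta\log(1/\tau)\to\infty.\tag{2}$$
For example, $\tau=(\log n)^{-1/3}$ and $\eta=(\log\log n)^{-1/2}$ work for every $\rho=n^{-\gamma}$ with $0\le\gamma<1$. The rule has three steps.

*Step 1 (partition).* Begin with the trivial partition. Apply the Alon–Naor algorithm to $A-A_{\mathcal P}$, and stop if $|(A-A_{\mathcal P})(S,S')|\le\tau|A|$, where $|A|$ is the number of training links. Otherwise refine $\mathcal P$ by $S$ and $S'$, and repeat. Each refinement is strict, so there are at most $n$ rounds. This is the weak regularity construction of Frieze and Kannan (1999). Let $q$ be the final number of parts.

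*Step 2 (fit).* Let $\hat\Omega$ equal $A_{\mathcal P}$ on blocks with at least $\tau n^2/q^2$ entries, and $|A|/n^2$ elsewhere. The fitted profile of node $j$ is $\hat w_j=(\hat\Omega_{ji},\hat\Omega_{ij})_{1\le i\le n}\in\mathbb R^{2n}$.

*Step 3 (discriminate).* List the links $(a_{0i},a_{i0})_{1\le i\le n}$ as $(e_1,\dots,e_{2n})$, and set
$$\ell(w)=\sum_{s=1}^{2n}\{e_s\log w_s+(1-e_s)\log(1-w_s)\}.$$
With $r=\lceil\eta N\rceil$, let $\hat\delta_k^{N}$ be the $r$th largest value of $\ell(\hat w_j)$ among the labelled nodes of class $k$. Define
$$\hat\delta_k=\log\hat\pi_k-\tfrac12\hat\mu_k^\top\hat\Sigma^{-1}\hat\mu_k+\hat\mu_k^\top\hat\Sigma^{-1}X_0+\hat\delta_k^N,\qquad \hat G=I(\hat\delta_1\ge\hat\delta_0).\tag{3}$$
The class proportions, class means and pooled covariance are computed from the labelled nodes. A class with fewer than $r$ labelled nodes receives $\hat\delta_k=-\infty$.

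To describe the error exponent, put $b_t(x,y)=x^{1-t}y^t+(1-x)^{1-t}(1-y)^t$ and
$$B_t(z,z';\xi)=b_t\{\omega(z,\xi),\omega(z',\xi)\}\,b_t\{\omega(\xi,z),\omega(\xi,z')\}.$$
Define
$$g_t(z,z')=\tfrac12t(1-t)\Delta^2-n\log EB_t(z,z';\xi),\qquad J_n=\inf_{z\in\mathcal Z_0,\,z'\in\mathcal Z_1}\ \max_{0\le t\le1}g_t(z,z').\tag{4}$$
Define $\tilde g_t$ and $\tilde J_n$ in the same way, with $E\log B_t$ in place of $\log EB_t$. Jensen's inequality gives $J_n\le\tilde J_n$.

**Theorem 1.** *Assume (C1), (C2) and (2).*

*(a) The Bayes rate satisfies $R^*=\exp\{-J_n+o(d)\}$.*

*(b) For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
$$R(\hat G)\le\exp(-J_n+\varepsilon d)+\exp(-cN).\tag{5}$$
*If $\Delta^2=o(d)$ and every type has probability at least a constant $m_0>0$, then any $c<-\log(1-m_0)$ may be used.*

*(c) We have $\log R(\hat G\mid\mathcal T)=-\tilde J_n+o_P(d)$. Every rule $G$, even one that knows the model and $\mathcal T$, satisfies $\log R(G\mid\mathcal T)\ge-\tilde J_n-o_P(d)$.*

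Appendix A.2 proves the theorem. Two remarks explain its scope.

**Remark 2.** Let $D_*$ be the $D$-distance between $\mathcal Z_0$ and $\mathcal Z_1$. Taking $t=1/2$ shows that $J_n$ is at least a constant multiple of $\Delta^2+dD_*^2$. The remainders are therefore negligible relative to the exponents whenever $D_*$ stays away from zero. Conditions (5) and (8) of Cai et al. (2018) each imply this in their respective regimes.

**Remark 3.** In the two-type model, the exponent in the bound of Cai et al. (2018) is at most half of the true one. To see this, let $\psi$ be the Cramér function of their summand $Z_{ij}$ under class 1, and let $\mu$ be its mean. They bound the probability that the average falls below $\mu/2$. By Cramér's theorem and convexity, the resulting exponent is at most $n\psi(\mu/2)\le n\psi(0)/2\le J_n/2$. For two types, part (a) is classical (Chernoff, 1952). The main contribution here is that an unknown general kernel can be handled without loss in the exponent.

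## 3. Sparse networks

In a sparse network, the second term of (5) can be negligible even when only a vanishing fraction of the nodes is labelled. Put $h_t(x,y)=(1-t)x+ty-x^{1-t}y^t$ and
$$H_t(z,z')=\rho^{-1}E\big[h_t\{\omega(z,\xi),\omega(z',\xi)\}+h_t\{\omega(\xi,z),\omega(\xi,z')\}\big].$$

**Theorem 2.** *(a) Assume (C1), (C2), (2) and $N/d\to\infty$. Then $-\log R(\hat G)$ and $-\log R^*$ both equal*
$$\inf_{z\in\mathcal Z_0,\,z'\in\mathcal Z_1}\ \max_{0\le t\le1}\Big\{\tfrac12t(1-t)\Delta^2+dH_t(z,z')\Big\}+o(d).\tag{6}$$

*(b) Suppose that $d\to\infty$ and $\liminf N/d<\infty$. For every sequence of rules $G$ based on the observations, there is a three-type model satisfying (C1) and (C2) for which*
$$\limsup_{n\to\infty}d^{-1}\log\{R(G)/R^*\}>0.$$

See Appendix A.3 for the proof. Part (a) applies to every fully labelled network with $\rho\to0$ that satisfies (C1) and (C2). Part (b) includes dense networks, so the second term of (5) cannot be deleted there.

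Part (b) raises the question of what can be achieved with fewer labels. We answer it when only links are available. Let $\rho\to0$, and fix $\omega/\rho$, the law of $\xi$ and the two classes. Put $H=\max_tH_t$, and assume that
$$\lambda=\inf_{z\in\mathcal Z_0,\,z'\in\mathcal Z_1}H(z,z')>0.$$
Two types belong to the same *cluster* if they are joined by a finite chain whose consecutive members satisfy $H<\lambda$. Under (C1) and (C2) there are finitely many clusters. Let $m_*$ be the smallest cluster probability. Let $\Theta$ be the set of labellings of $\mathcal Z$ that are constant on each cluster, including the two constant labellings. These are exactly the labellings whose separation is at least $\lambda$.

The rule first imputes the missing labels. Set $\hat H_{ij}=\max_t\sum_sh_t(\hat w_{i,s},\hat w_{j,s})$, and consider the graph that joins $i$ and $j$ when $\hat H_{ij}\le u$. We say that class $k$ *reaches $i$ at level $u$* if total mass $\eta$ can be routed to $i$ along paths in this graph, subject to two constraints:

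- Mass originates only at labelled nodes of class $k$, each supplying at most $1/N$.
- The paths having any given node as an interior vertex carry total mass at most $1/n$.

This is a maximum-flow problem. Assign each training node to the class that reaches it at the lower level, breaking ties arbitrarily. Let $\hat G^N$ compare $\hat\delta_1^N$ with $\hat\delta_0^N$, now computed from all $n$ imputed labels with $r=\lceil\eta n\rceil$. This rule runs in polynomial time and does not use $\lambda$.

**Theorem 3.** *In this setting, under (C1), (C2) and (2), both $\max_\Theta R(\hat G^N)$ and $\inf_G\max_\Theta R(G)$ equal*
$$\exp\Big[-\{1+o(1)\}\min\Big\{\lambda d,\ N\log\frac1{1-m_*}\Big\}\Big].$$
*The infimum may include rules that know $\omega$ and the law of $\xi$.*

The proof is in Appendix A.4. Exponential decay in the number of labels is familiar for clustered data with observed features (Castelli and Cover, 1995; Rigollet, 2007). Graph cuts were used to propagate labels by Blum and Chawla (2001).

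## 4. Examples

The first two examples assume $d\to\infty$, $N/d\to\infty$ and $\Delta^2=O(d)$.

**Example 1** (*Degree correction*). Cai et al. (2018, Section 5) left for future work the model in which a link from class $k$ to a node $j$ of class $l$ has probability $\beta_j\omega_{kl}$. Let $\omega_{kl}\asymp\rho$, with fixed class probabilities. In class $l$, let $\beta$ have a fixed law with mean $\bar\beta_l$ and compact support $\mathcal B_l\subset(0,1]$. Up to $o(d)$, the rule $\hat G$ attains the optimal exponent
$$\min_{\beta\in\mathcal B_0,\,\beta'\in\mathcal B_1}\max_t\Big[\tfrac12t(1-t)\Delta^2+n\sum_l\pi_l\{\bar\beta_lh_t(\omega_{0l},\omega_{1l})+h_t(\beta\omega_{l0},\beta'\omega_{l1})\}\Big].$$

**Example 2** (*Hidden subgroups*). Take four equally likely types, two in each class. Let $\omega/\rho$ be $3$ within a type, $1$ between different types of one class, and $2$ across classes. Every class-level link probability is $2\rho$, so the original NLDA reduces to LDA. In contrast, (6) gives
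$$R(\hat G)=\exp\{-\Delta^2/8-(4-\sqrt6-\sqrt2)d+o(d)\}.$$

**Example 3** (*Failure without compactness*). Let $\rho\le1/4$, $\Delta=0$ and $\xi=(Y,L,S,V)$. Here $Y$ is a fair coin, $L$ is a random positive integer, and $S$ is uniform on $\{1,\dots,L\}$. The array $V$ consists of independent random signs indexed by triples $(k,l,s)$. Let $Y$, $(L,S)$ and $V$ be independent, and put $\omega(\xi,\xi')=\rho(2+V'_{Y,L,S})$. Then (C1) holds when $d\to\infty$, and $D_*\ge1$.

Given $\mathcal T$, $Y_0$ and $L_0=l$, the outgoing links of node $0$ follow an average of $l$ product laws. Its expected $\chi^2$-divergence from $\mathrm{Bernoulli}(2\rho)^{\otimes n}$ is
$$l^{-1}\big[\{1+\rho/(2-4\rho)\}^n-1\big]\le e^d/l.$$
For $l\ge4e^d$, the two class laws are therefore at expected total variation distance at most $1/2$. The incoming links depend on $\xi_0$ only through $V_0$ and carry no information about $Y_0$. Hence $R^*\ge P(L\ge4e^d)/4$, which can decay arbitrarily slowly. Thus (C2) cannot be dropped from Theorem 1.

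## 5. Concluding remarks

The exponential accuracy of NLDA does not depend on the blockmodel assumption. Under (C1) and (C2), the Bayes exponent can be attained with an unknown kernel once the number of labels is of larger order than the degree.

The results concern exponents only. For blockmodels, Zhou and Li (2020) and Zhou (2026) give finer information about the prefactor. Bounded degrees, the case $\gamma=1$ of Cai et al. (2018), are not treated. The tuning sequences in (2) converge slowly, and we make no claim about finite-sample performance.

## Appendix

Throughout, $n$ is large and $C$ denotes constants depending only on $c_1,c_2,p$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on quantities fixed during a proof. Condition (2) implies $\tau^{-1}=d^{o(1)}$, $\tau=o(\eta)$ and $\eta^{-1}=o(d)$.

### A.1. Technical lemmas

Write $w(z)=(\omega(z,\xi_i),\omega(\xi_i,z))_{1\le i\le n}$ and $\mathcal I=[c_1\rho/2,\ \min(2c_2\rho,1-c_1/2)]$. Put
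$$g_t^{\mathcal T}(z,z')=\tfrac12t(1-t)\Delta^2-\sum_{i=1}^n\log B_t(z,z';\xi_i).$$
On $\mathcal I^2$, uniformly in $t$, we have $b_t\ge c_1/2$. Differentiation shows that $b_t$ and $h_t$ are $C$-Lipschitz in $(x,y)$, and that their first two $t$-derivatives are at most $C\rho$ in absolute value. Consequently:

- The functions $g_t,\tilde g_t,g_t^{\mathcal T}$ and their second $t$-derivatives are bounded by $Cd$.
- The functions $g_t/d$, $\tilde g_t/d$ and $H_t$ are $C$-Lipschitz in each type with respect to $D$.
- The function $g_t^{\mathcal T}$ is $C$-Lipschitz in $w(z)$ and $w(z')$ with respect to $\|\cdot\|_1$.

The $t$-derivative of $g_t^{\mathcal T}-\tilde g_t$ is a sum of $n$ independent centred variables of size at most $C\rho$. Integrating from $t=0$ gives, for all $z,z'$,
$$E\sup_t|g_t^{\mathcal T}(z,z')-\tilde g_t(z,z')|\le C\sqrt n\,\rho=o(d).\tag{7}$$

We also use Chernoff's inequality in the following form. If $y_s\in[0,b]$ are independent and $\sum_sEy_s\le v$, then
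$$P\Big(\sum_sy_s>x\Big)\le(ev/x)^{x/b}\qquad(x>0).\tag{8}$$

For fixed $\kappa>0$, choose in each class a maximal set of *centres* at pairwise distances greater than $\kappa$. By (C2), their total number $Q$ is at most $1/m(\kappa/2)$. Let $\bar z$ be the nearest centre in the class of $z$, with ties broken in a fixed order. Then $D(z,\bar z)\le\kappa$. The types sharing a centre form a *cell*, and each cell has probability at least $m(\kappa/2)$. When every type has probability at least $m_0$, we take the individual types as cells.

The first lemma is the tilting argument of Shannon et al. (1967).

**Lemma 1.** *Let $P_0,P_1$ be equivalent laws, and put $g(t)=-\log\int dP_0^{1-t}dP_1^t$. If $|g''|\le v$ on $(0,1)$, then*
$$\int\min(dP_0,dP_1)\ge\exp(-\max g-\sqrt v).$$

**Proof.** The concave function $g$ vanishes at $0$ and $1$, so it has an interior maximizer $t$. Under $dP_t=e^{g(t)}dP_0^{1-t}dP_1^t$, the variable $\Lambda=\log(dP_1/dP_0)$ has mean zero and variance at most $v$. Moreover $\min(dP_0,dP_1)\ge e^{-g(t)-|\Lambda|}dP_t$. Jensen's inequality gives the claim. ∎

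**Lemma 2.** *Given $\varepsilon,M>0$, the following holds for every sufficiently small $\varepsilon_1>0$. If $w,w'\in\mathcal I^{2n}$ are determined by $(\mathcal T,\xi_0)$ and $\|w-w'\|_1\le\varepsilon_1d$, then*
$$P\{|\ell(w)-\ell(w')|>\varepsilon d\mid\mathcal T,\xi_0\}\le e^{-Md}.$$

**Proof.** We have
$$|\ell(w)-\ell(w')|\le C\sum_se_s|w_s-w_s'|/\rho+C\varepsilon_1d.$$
The summands are conditionally independent, lie in $[0,2c_2]$, and have total mean at most $c_2\varepsilon_1d$. Apply (8) with $x=\varepsilon d/(2C)$, and take $\varepsilon_1$ small. ∎

Call a training node $j$ *regular* if $\|\hat w_j-w(\bar\xi_j)\|_1\le\varepsilon_1d$. The next lemma converts cut-norm accuracy into regularity of almost all nodes. Cut-norm concentration was used for sparse networks by Guédon and Vershynin (2016) and Borgs et al. (2021). The connection between compactness of kernel profiles and regularity partitions goes back to Lovász and Szegedy (2010).

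**Lemma 3.** *Fix $\varepsilon_1,M>0$. For every sufficiently small fixed $\kappa$, the following hold.*

*(i) With probability at least $1-e^{-Mn}$, we have $\|w(\xi_j)-w(\bar\xi_j)\|_1\le\varepsilon_1d$ for all $0\le j\le n$.*

*(ii) With probability at least $1-2e^{-Mn}-e^{-MN}$, all entries of $\hat\Omega$ lie in $\mathcal I$, only $O(\tau n)$ nodes are irregular, and fewer than $\eta N/2$ labelled nodes are irregular.*

**Proof.** *Step 1: empirical distances.* Put $\varepsilon_2=\min\{\varepsilon_1/4,\ \varepsilon_1^2/(64c_2)\}$. Given $\xi_j$, the quantity $\|w(\xi_j)-w(\bar\xi_j)\|_1/\rho$ is a sum over $i$ of variables in $[0,2c_2]$. Those with $i\ne j$ are independent and have mean at most $\kappa$. By (8) and a union bound,
$$\max_{0\le j\le n}\|w(\xi_j)-w(\bar\xi_j)\|_1\le\varepsilon_2d\tag{9}$$
fails with probability at most $(n+1)(2e\kappa/\varepsilon_2)^{\varepsilon_2n/(4c_2)}$. This is below $e^{-Mn}$ for small $\kappa$, which proves (i).

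*Step 2: the partition.* Let $\Omega=(\omega(\xi_i,\xi_j))_{1\le i,j\le n}$. Its diagonal sums to at most $c_2d$. Bernstein's inequality, conditional on the types, and a union bound over pairs of sets show that
$$\|A-\Omega\|_\square\le nd^{3/4}\tag{10}$$
fails with probability at most $2\cdot4^n\exp(-n\sqrt d/C)\le e^{-Mn}$. Assume (9) and (10) from now on. In particular, $|A|\asymp nd$.

For any matrix $B$, we have $\|B\|_\square=\max|u^\top Bv|$ over $u,v\in[0,1]^n$. Hence block averaging does not increase the cut norm. A refinement from $\mathcal P$ to $\mathcal P'$ therefore satisfies
$$\tau nd/C\le|(\Omega-\Omega_{\mathcal P})(S,S')|=|(\Omega_{\mathcal P'}-\Omega_{\mathcal P})(S,S')|\le n\|\Omega_{\mathcal P'}-\Omega_{\mathcal P}\|_F.$$
By Pythagoras' theorem, it increases $\|\Omega_{\mathcal P}\|_F^2$ by at least $\tau^2d^2/C$. Since $\|\Omega\|_F^2\le c_2^2d^2$, there are at most $C/\tau^2$ refinements. Thus $q\le4^{C/\tau^2}=d^{o(1)}$. The stopping rule and (10) give
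$$\|\Omega-\Omega_{\mathcal P}\|_\square\le C\tau nd.\tag{11}$$

On a block with at least $\tau n^2/q^2$ entries, (10) gives $|\hat\Omega-\Omega_{\mathcal P}|\le\rho d^{-1/4}q^2/\tau=o(\tau\rho)$. The other blocks contain at most $\tau n^2$ entries in total, and $|A|/n^2$ is within $o(\rho)$ of the mean of $\Omega$. Hence all entries of $\hat\Omega$ lie in $\mathcal I$, and
$$\sum_{i,j}|(\hat\Omega-\Omega_{\mathcal P})_{ij}|\le C\tau nd.\tag{12}$$

*Step 3: individual rows.* Let $\Omega^\circ_{ij}=\omega(\bar\xi_i,\xi_j)$, $Z=\Omega-\Omega_{\mathcal P}$ and $Z^\circ=\Omega^\circ-\Omega^\circ_{\mathcal P}$. By (9), each row of $\Omega-\Omega^\circ$ has $\ell_1$-norm at most $\varepsilon_2d$. Block averaging preserves this bound, so each row of $Z-Z^\circ$ has $\ell_1$-norm at most $2\varepsilon_2d$.

Let $S=\{i:\sum_j|Z_{ij}|>\varepsilon_1d/4\}$. For $i\in S$, the Cauchy–Schwarz inequality and $|Z_{ij}|\le c_2\rho$ give
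$$\sum_jZ_{ij}Z^\circ_{ij}\ge\rho d(\varepsilon_1^2/16-2c_2\varepsilon_2)\ge\rho d\,\varepsilon_1^2/32.$$
Both $\Omega^\circ$ and $\Omega^\circ_{\mathcal P}$ are sums of $Q$ matrices $uv^\top$ with $u\in[0,1]^n$ and $v\in[0,c_2\rho]^n$. This remains true after the rows outside $S$ are set to zero. Therefore
$$|S|\,\rho d\,\varepsilon_1^2/32\le2Qc_2\rho\|Z\|_\square,$$
and (11) yields $|S|=O(\tau n)$. The transposed argument treats the columns of $Z$.

By (12), for all but $O(\tau n)$ nodes, the corresponding row and column of $\hat\Omega-\Omega_{\mathcal P}$ have combined $\ell_1$-norm at most $\varepsilon_1d/4$. By (9) and the triangle inequality, every node outside these three exceptional sets is regular.

*Step 4: labelled nodes.* The labelled set is independent of the irregular set. With $s=\lceil\eta N/2\rceil$, the conditional probability that it contains at least $s$ irregular nodes is at most
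$$\binom Ns\{O(\tau)\}^s\le\{O(\tau/\eta)\}^{\eta N/2}.$$
This is below $e^{-MN}$ by (2). ∎

### A.2. Proof of Theorem 1

Fix $\varepsilon>0$, and fix $M$ with $Md\ge\tilde J_n+2d$ for all large $n$. Choose $\varepsilon_1\le\varepsilon$ by Lemma 2, and then $\kappa$ by Lemma 3.

*Step 1: an ideal statistic.* Put
$$U=(\mu_1-\mu_0)^\top\Sigma^{-1}\{X_0-(\mu_0+\mu_1)/2\}.$$
Let $L_k$ be the maximum of $\ell(w(z))$ over the centres in class $k$, and let $V=U+L_1-L_0$. Let $F_0$ be the event
$$\|w(\xi_0)-w(\bar\xi_0)\|_1\le\varepsilon_1d,\qquad|\ell(w(\xi_0))-\ell(w(\bar\xi_0))|\le\varepsilon d.$$
Lemmas 2 and 3(i) give $P(F_0^c)\le2e^{-Md}$. Define $\mathcal E=F_0\cap\{(1-2Y_0)V\ge-3\varepsilon d\}$.

For types $z,z'$ in opposite classes, let $\Lambda(z,z')$ be the log-likelihood ratio of $\xi_0=z'$ against $\xi_0=z$, given $\mathcal T$. Direct calculation gives
$$E(e^{t\Lambda(z,z')}\mid\mathcal T,\xi_0=z)=e^{-g_t^{\mathcal T}(z,z')},\qquad E(e^{t\Lambda(z,z')}\mid\xi_0=z)=e^{-g_t(z,z')}.\tag{13}$$
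On $\mathcal E$ we have $L_{Y_0}\ge\ell(w(\xi_0))-\varepsilon d$. Hence $\Lambda(\xi_0,z')\ge-4\varepsilon d$ for some centre $z'$ of the opposite class. Markov's inequality and the identity $g_t(z,z')=g_{1-t}(z',z)$ imply
$$P(\mathcal E)\le Q\exp(4\varepsilon d-J_n).\tag{14}$$

Apply the same argument conditionally on $\mathcal T$. Under the first inequality defining $F_0$, replacing $\xi_0$ by $\bar\xi_0$ changes $g_t^{\mathcal T}$ by at most $C\varepsilon d$. Using (7) for the boundedly many pairs of centres, we obtain
$$P(\mathcal E\mid\mathcal T)\le Q\exp\{C\varepsilon d-\tilde J_n+o_P(d)\}.\tag{15}$$

The oracle rule $I(V\ge0)$ can err only on $\mathcal E\cup F_0^c$. Since $\varepsilon$ is arbitrary, (14) proves the upper bound in (a).

*Step 2: the network term.* Let $F_1$ be the event that the conclusions of Lemma 3(ii) hold and every cell contains at least $2r$ labelled nodes. Since $r=o(N)$, a cell of probability at least $m$ violates the last requirement with probability at most
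$$\binom N{2r}(1-m)^{N-2r}=(1-m)^Ne^{o(N)}.\tag{16}$$

Call $j$ *accurate* if it is regular and $|\ell(\hat w_j)-\ell(w(\bar\xi_j))|\le\varepsilon d$. On $F_1$, Lemma 2 bounds the conditional expected number of regular but inaccurate labelled nodes by $Ne^{-Md}$. Outside an event of probability at most $2e^{-Md}/\eta$, this number is below $\eta N/2$. In that case fewer than $r$ labelled nodes are inaccurate in total.

The $r$ largest scores of class $k$ then include an accurate one, so $\hat\delta_k^N\le L_k+\varepsilon d$. The cell whose centre attains $L_k$ contains at least $r$ accurate labelled nodes, so $\hat\delta_k^N\ge L_k-\varepsilon d$. Thus
$$|\hat\delta_k^N-L_k|\le\varepsilon d,\qquad k=0,1.\tag{17}$$

*Step 3: the predictor term.* Let $\hat U$ be the difference between the LDA parts of $\hat\delta_1$ and $\hat\delta_0$. By affine invariance, assume $\Sigma=I$ and $\mu_0+\mu_1=0$.

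On $F_1$, each class has at least $\eta N$ labelled nodes, so $\log\hat\pi_k=o(d)$. Gaussian tail bounds give $\|\hat\mu_k-\mu_k\|^2=O(1/\eta)=o(d)$ outside an event of probability $e^{-MN}$. They also give $\|X_0\|=O(\sqrt d)$ outside an event of probability $e^{-Md}$. When these bounds hold,
$$|\hat U-U|\le\|\hat\Sigma^{-1}-I\|\,\Delta\,O(\sqrt d)+(1+\|\hat\Sigma^{-1}\|)\,o(d).\tag{18}$$
For any fixed $\varepsilon'>0$, the probability that $\|\hat\Sigma^{-1}-I\|>\varepsilon'$ is exponentially small in $N$. Taking $\varepsilon'$ small makes (18) at most $\varepsilon d$.

If $\Delta^2=o(d)$, it suffices that $\|\hat\Sigma^{-1}\|=O(1)$. Given the labels, each diagonal entry of $\hat\Sigma^{-1}$ is distributed as $(N-2)/\chi^2_{N-p-1}$. Moreover $P(\chi_\nu^2\le x\nu)\le(ex)^{\nu/2}$. With a large enough constant bound, the failure probability is therefore at most $e^{-MN}$.

*Step 4: upper bounds for $\hat G$.* Let $F$ be the intersection of $F_1$ with the events concerning $\hat\mu_k$ and $\hat\Sigma$ in Step 3. It is determined by $\mathcal T$, and $P(F^c)\le e^{-cN}+2e^{-Md}$ for some $c>0$. In the special case of (b), take $M>-\log(1-m_0)$. Then (16) permits every $c<-\log(1-m_0)$.

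By (17) and (18), $|\hat\delta_1-\hat\delta_0-V|\le3\varepsilon d$ on $F$, apart from the exceptional events involving node $0$. Hence
$$\{\hat G\ne Y_0\}\subset F^c\cup\mathcal E\cup\mathcal E',\qquad P(\mathcal E')\le(3+2/\eta)e^{-Md}\le e^{-\tilde J_n-d},$$
where $\mathcal E'$ collects those events and $F_0^c$. Now (14) proves (b), after rescaling $\varepsilon$.

Also $P(F)\to1$, and Markov's inequality gives $P(\mathcal E'\mid\mathcal T)\le e^{-\tilde J_n}$ with probability tending to one. Thus (15) proves the upper bound in (c).

*Step 5: lower bounds.* Choose $z\in\mathcal Z_0$ and $z'\in\mathcal Z_1$ that attain the infimum in (4) to within $1$. Fix any $\kappa>0$. Draw $u,u'$ independently from the law of $\xi$ conditioned on the $\kappa$-balls about $z,z'$ within their classes. For every rule $G$, including oracle rules, (C2) gives
$$R(G)\ge m(\kappa)\,E_{u,u'}\{P(G=1\mid\xi_0=u)+P(G=0\mid\xi_0=u')\}.$$
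By Lemma 1, (13) and the Lipschitz property of $g_t$, the right side is at least
$$m(\kappa)\exp(-J_n-1-C\kappa d-C\sqrt d).$$
Letting $n\to\infty$ and then $\kappa\to0$ completes (a).

For (c), choose $z,z'$ nearly attaining $\tilde J_n$ and argue conditionally on $\mathcal T$. Lemma 1 and Jensen's inequality give
$$\log R(G\mid\mathcal T)\ge\log m(\kappa)-E_{u,u'}\max_tg_t^{\mathcal T}(u,u')-C\sqrt d.$$
By (7), the expectation is at most $\tilde J_n+C\kappa d+o_P(d)$. Since $\kappa$ is arbitrary, (c) follows. ∎

### A.3. Proof of Theorem 2

(a) Since $J_n=O(d)$ and $N/d\to\infty$, the second term of (5) is negligible. Also $R(\hat G)\ge R^*$. Both rates therefore equal $\exp\{-J_n+o(d)\}$. As $N\le n$, we have $\rho\to0$. The expansion $b_t=1-h_t+O(\rho^2)$ gives $-n\log EB_t=dH_t+O(d\rho)$ uniformly, which proves (6).

(b) Take three types with probabilities $(1-m)/2$, $(1-m)/2$ and $m\le1/3$. Let $\omega(z,z')=\rho\{1+I(z=z')\}/4$, and let all predictors be $N(0,I)$. Types 1 and 2 have labels 0 and 1. Consider the two models that differ in the label of type 3.

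Any two types have link probabilities differing by $\rho/4$ towards type 1 or type 2. By Remark 2, both models have $J_n\ge c_0d$, with $c_0>0$ independent of $m$.

With probability $m(1-m)^N$, node $0$ has type 3 and no labelled node does. On this event the observations have the same law in both models, while the correct answers differ. The two misclassification rates therefore sum to at least $m(1-m)^N$.

Take a subsequence on which $N/d$ is bounded, and choose $m$ so small that $-N\log(1-m)\le c_0d/2$ along it. In one of the two models, $R(G)\ge(m/2)e^{-c_0d/2}$ infinitely often. Theorem 1(a) finishes the proof. ∎

### A.4. Proof of Theorem 3

Since $H\le CD$, every sufficiently small $D$-ball lies in one cluster. Hence the clusters are finite in number and are unions of cells when $\kappa$ is small. It also follows that (C2) holds for every nonconstant labelling in $\Theta$.

*Step 1: lower bound.* For the given labelling, Theorem 1(a) and the expansion in A.3 give $R(G)\ge e^{-\lambda d+o(d)}$. Flipping the label of the smallest cluster produces another member of $\Theta$. The argument in A.3(b) then gives $\max_\Theta R(G)\ge m_*(1-m_*)^N/2$.

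*Step 2: chains.* Choose finitely many types such that every type has $H$-divergence at most $\lambda/2$ from one of them. Join each pair of chosen types in a common cluster by a chain whose divergences are below $\lambda$. Only finitely many links are used. Hence there is $\lambda_1\in(0,\lambda)$ such that any two types in one cluster are joined by a chain with divergences at most $\lambda_1$.

Fix $0<\varepsilon\le(\lambda-\lambda_1)/4$. For small $\kappa$, we may replace the types in a chain by their centres and erase loops. Any two cells in a cluster are then joined by a chain of distinct cells whose consecutive centres satisfy $H\le\lambda_1+\varepsilon$.

*Step 3: a good event.* The set $\Theta$ is finite, and $\hat G^N$ makes no error under a constant labelling. It therefore suffices to treat one nonconstant labelling. Take $M$ large, and then $\varepsilon_1$ and $\kappa$ small. Besides the conclusions of Lemma 3(ii), require the following:

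1. Each cell contains at least $m(\kappa/2)n/2$ regular nodes.
2. All regular $i,j$ satisfy $|\hat H_{ij}/d-H(\bar\xi_i,\bar\xi_j)|\le\varepsilon$.
3. Each cluster contains at least $2\eta N$ labelled nodes.

Requirement 1 follows from Hoeffding's inequality and Lemma 3(ii). For requirement 2, replacing $\hat w_i,\hat w_j$ by $w(\bar\xi_i),w(\bar\xi_j)$ changes $\hat H_{ij}$ by at most $C\varepsilon_1d$. The resulting sums are $Cd$-Lipschitz in $t$, so it suffices to apply Hoeffding's inequality to each pair of centres on a finite grid of $t$. These two requirements add failure probability $e^{-c'n}$ for some $c'>0$. As in (16), requirement 3 fails with probability at most $(1-m_*)^Ne^{o(N)}$. Since $d=o(n)$, the total failure probability is at most
$$e^{-\lambda d}+(1-m_*)^Ne^{o(N)}.\tag{19}$$

*Step 4: imputation.* Work on this event. Set $u=(\lambda-2\varepsilon)d$, and fix a regular node $i$.

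At level $u$, no edge joins regular nodes of opposite classes. Every path to $i$ from the wrong class therefore starts at an irregular node or passes through one. Such paths can carry mass at most $\eta/2+O(\tau)<\eta$. The wrong class does not reach $i$ at this level.

The cluster of $i$ contains at least $\eta N$ regular labelled nodes. Divide mass $\eta$ equally among them, so that each supplies at most $1/N$. Route each share to $i$ along a chain of cells from Step 2, spreading it uniformly over the regular nodes of each intermediate cell. Every edge used satisfies $\hat H\le(\lambda_1+2\varepsilon)d\le u$. Each node relays at most $2\eta/\{m(\kappa/2)n\}\le1/n$. The correct class therefore reaches $i$ at level $u$, and every regular node receives its true label.

*Step 5: classification.* Repeat Steps 1 and 2 of A.2 with $U=0$, using all $n$ imputed labels. The order-statistic argument requires only that accurate nodes carry correct labels, which Step 4 ensures. It bounds the probability of an error on the good event by $\exp(-\lambda d+C\varepsilon d)$. Adding (19) and letting $\varepsilon\to0$ gives
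$$R(\hat G^N)\le e^{-\lambda d+o(d)}+(1-m_*)^Ne^{o(N)}.$$
This matches Step 1. ∎

## References

Abbe, E., Fan, J., Wang, K., 2022. An $\ell_p$ theory of PCA and spectral clustering. Ann. Statist. 50, 2359–2385.

Abbe, E., Sandon, C., 2015. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

Alon, N., Naor, A., 2006. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35, 787–803.

Asadi, A.R., Davoodi, A., Javadi, R., Parvaresh, F., 2026. Exact recovery in the data block model. arXiv:2602.05852.

Blum, A., Chawla, S., 2001. Learning from labeled and unlabeled data using graph mincuts. In: Proceedings of ICML, pp. 19–26.

Borgs, C., Chayes, J.T., Cohn, H., Ganguly, S., 2021. Consistent nonparametric estimation for heavy-tailed sparse graphs. Ann. Statist. 49, 1904–1930.

Cai, W., Guan, G., Pan, R., Zhu, X., Wang, H., 2018. Network linear discriminant analysis. Comput. Statist. Data Anal. 117, 32–44.

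Castelli, V., Cover, T.M., 1995. On the exponential value of labeled samples. Pattern Recognit. Lett. 16, 105–111.

Chernoff, H., 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist. 23, 493–507.

Esmaeili, M., Nosratinia, A., 2023. Community detection with known, unknown, or partially known auxiliary latent variables. IEEE Trans. Netw. Sci. Eng. 10.

Frieze, A., Kannan, R., 1999. Quick approximation to matrices and applications. Combinatorica 19, 175–220.

Gao, C., Ma, Z., Zhang, A.Y., Zhou, H.H., 2017. Achieving optimal misclassification proportion in stochastic block models. J. Mach. Learn. Res. 18 (60), 1–45.

Gao, C., Ma, Z., Zhang, A.Y., Zhou, H.H., 2018. Community detection in degree-corrected block models. Ann. Statist. 46, 2153–2185.

Guédon, O., Vershynin, R., 2016. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Related Fields 165, 1025–1049.

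Jiang, Y., Ke, T., 2023. Semi-supervised community detection via structural similarity metrics. arXiv:2306.01089.

Liu, B., Wang, J., Yue, M.-C., 2026. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

Lovász, L., Szegedy, B., 2010. Regularity partitions and the topology of graphons. In: An Irregular Mind. Springer, pp. 415–446.

Rigollet, P., 2007. Generalization error bounds in semi-supervised classification under the cluster assumption. J. Mach. Learn. Res. 8, 1369–1392.

Shannon, C.E., Gallager, R.G., Berlekamp, E.R., 1967. Lower bounds to error probability for coding on discrete memoryless channels. I. Inform. Control 10, 65–103.

Tang, M., Sussman, D.L., Priebe, C.E., 2013. Universally consistent vertex classification for latent positions graphs. Ann. Statist. 41, 1406–1430.

Zhang, A.Y., Zhou, H.H., 2016. Minimax rates of community detection in stochastic block models. Ann. Statist. 44, 2252–2280.

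Zhou, Z., 2026. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

Zhou, Z., Li, P., 2020. Rate optimal Chernoff bound and application to community detection in the stochastic block models. Electron. J. Stat. 14, 1302–1347.
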